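# How Many Covariates Must Be Controlled to Improve an Outcome Without the Causal Graph? A Sharp Threshold for Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when observational data alone determine a beneficial intervention, if setting some covariates disturbs the others through an unknown causal graph. We assume there is no hidden confounding and that the outcome causes none of the $d$ covariates. For linear Gaussian systems whose covariates have condition number at most $\kappa>1$, the worst-case answer as $d\to\infty$ has a sharp threshold at
$$p^*=\frac{\sqrt\kappa}{1+\sqrt\kappa}.$$
If a fraction $p>p^*$ of the covariates can be set, then shifting a random subset along the regression coefficients delivers, on average, at least half of the predicted gain under every causal order. If $p<p^*$, no policy can guarantee a gain bounded away from zero, even with unlimited data, randomization and personalization. Deterministic global policies fail for every $p<1$.

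For a linear outcome and sufficiently small shifts, the guarantee above $p^*$ extends to nonlinear mechanisms that are monotone in their noise, provided the covariates are strongly log-concave with Hessian condition number at most $\kappa$. In both model classes, setting each covariate with probability above $\kappa/(1+\kappa)$ gives a dimension-free bound on the side effects of shifts of any size.

## 1 Introduction

An analyst who wants to raise an outcome $Y$ often has only observational samples of $Y$ and of covariates $X\in\mathbb R^d$. A natural plan is to regress $Y$ on $X$ and move some covariates in the direction the regression favors. Mueller, Reshef, Du and Jaakkola (2017) developed this plan into a conservative decision procedure, which acts only when improvement is likely.

Their objective presumes that the covariates left alone will stay where they are. In a gene network they generally will not. Mueller et al. show that their optimal sparse covariate-fixing intervention survives such downstream effects when no parent of $Y$ is a descendant of another. They also report simulations in which regression does as well as estimating the causal structure first. This raises a basic question: *can one be sure of improving the outcome without knowing, or restricting, the causal graph among the covariates?*

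The answer is yes if every covariate can be set. We determine how far this requirement can be relaxed. The critical fraction depends only on a condition number $\kappa$ of the observational distribution. It is $2/3$ when $\kappa=4$, and it exceeds $1/2$ however close $\kappa>1$ is to one.

Under the causal assumptions of §3, this paper contributes:

1. A randomized regression policy that improves the mean outcome of a linear system under every causal order, once $p>p^*$ and $d$ is large. A first-order version covers monotone nonlinear mechanisms with strongly log-concave covariates (Theorem 1).
2. A dimension-free bound on the side effects of finite shifts in both model classes, when $p>\kappa/(1+\kappa)$ (Theorem 2).
3. High-dimensional linear Gaussian systems in which no policy guarantees more than a negligible gain when $p<p^*$ (Theorem 3).
4. For every $p<1$, such systems in which each deterministic global shift with a non-negligible predicted gain is severely harmful under some compatible graph (Theorem 4).

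## 2 Related Work

Maathuis et al. (2009) and Nandy et al. (2017) estimate the set of effects that a given single or joint intervention may have across a Markov equivalence class. We ask whether some policy is beneficial throughout the class. The graph itself becomes identifiable under non-Gaussian noise (Shimizu et al., 2006) or equal noise variances (Peters and Bühlmann, 2014). We make neither assumption.

Downstream effects are also central to algorithmic recourse. Karimi et al. (2021) observe that a regression-based action is valid if all descendants of the altered variables are held fixed. Karimi et al. (2020) and König et al. (2023) work with a known graph. The closest work is that of Li et al. (2026), who enumerate an equivalence class and search for one action that succeeds on every graph. They show that no such action need exist when only certain variables are actionable. Here every covariate is actionable and only the number of targets is limited. We know of no earlier threshold for that number.

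Several of our tools are established.

- Lemma 3 adapts the isometry for the divergence of adapted fields from Malliavin calculus (Nualart, 2006).
- Theorem 2 uses the entropy computation for triangular maps introduced by Talagrand (1996). Kolesnikov (2010) and Ascolani et al. (2024) obtain related estimates for log-concave measures.
- The lower bounds exploit the instability of triangular factorization in operator norm (Kwapień and Pełczyński, 1970; Larson, 1985). They also use analytic Toeplitz matrices (Böttcher and Silbermann, 1999) and the decomposition of Efron and Stein (1981).

The main new step in the lower bounds is to hide many unstable causal orders in one covariance matrix, so that no set of targets is suited to more than a few of them.

## 3 Methods

Throughout, we assume:

**(A1)** The covariates follow an acyclic structural equation model (SEM) $X_j=g_j(X_{\mathrm{pa}(j)},\varepsilon_j)$ with independent noises. The outcome is a sink, $Y=f(X)+\varepsilon_Y$, with independent centered noise. The function $f$ is Lipschitz and continuously differentiable.

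We write $\beta=\mathbb E\nabla f(X)$, which is the regression vector when $f$ is linear, and $|\cdot|$ for the Euclidean norm. We consider two classes of mechanisms.

**(L)** $X=BX+\varepsilon$, and $\operatorname{Cov}(X)$ is positive definite with condition number at most $\kappa$.

**(N)** Each $g_j$ is continuous and is strictly increasing in a scalar noise. The density of $X$ is $e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2U\preceq\kappa mI$ for some $m>0$.

Linear Gaussian systems belong to both classes with the same $\kappa$. Every ordering of the covariates gives a linear Gaussian SEM compatible with a given Gaussian law.

### 3.1 Intervening on an Individual

An *intervention* is a pair $(S,\Delta)$, with targets $S\subseteq\{1,\dots,d\}$ and a shift $\Delta\in\mathbb R^d$ supported on $S$. For an individual with covariates $x$, it performs $do(X_S=x_S+\Delta_S)$. The other covariates are recomputed from their mechanisms with that individual's noise. We call the result $\widetilde X$. A target with $\Delta_j=0$ is held in place and counts toward $|S|$.

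### 3.2 Intervening on a Population

A *policy* chooses $(S,\Delta)$ using the observational law, the individual's covariates and independent randomness. It is *deterministic and global* if $(S,\Delta)$ is constant. Its *gain* is
$$G=\mathbb E\big[f(\widetilde X)-f(X)\big].$$
If targets are drawn afresh for each individual, $G$ is the change in the population mean outcome. The *predicted gain*, which ignores downstream effects, is $\mathbb E[f(X+\Delta)-f(X)]$.

The gain that observational data can guarantee is
$$\mathsf V_d(p,\kappa)=\inf_{\text{law}}\ \sup_{\text{policy}}\ \min_{\text{causal order}}G .$$
Here the law ranges over Gaussian covariates with condition number at most $\kappa$ and linear outcomes with $|\beta|=1$. Policies must satisfy $|S|\le pd$ and $\mathbb E|\Delta|^2\le1$. Restricting to deterministic global policies defines $\mathsf V^{\rm det}_d$. Both values are nonnegative, since a policy may abstain. Both are at most one, as the case of independent covariates shows.

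## 4 Algorithms

The policy that attains the threshold never estimates a graph. Write $b_S$ for the vector $b$ with its entries outside $S$ set to zero.

> **Random-Target Shift.** *Input:* a number of targets $k$, a direction $b$ and a step $\eta>0$.
>
> 1. For each individual, draw $S$ uniformly among the subsets of size $k$.
> 2. Apply the intervention $(S,\eta b_S)$.

For $d\ge2$, its analysis involves
$$q=\frac{d-k}{d-1},\qquad \mu=1-q(1+\sqrt\kappa),\qquad e_d=\frac{q(1+\sqrt\kappa)^2}{(d-1)\mu^3},$$
$$c_1=\frac{1-q}{(1-q)^2-q^2\kappa},\qquad c_2=\frac{q\sqrt\kappa}{(1-q)^2-q^2\kappa}+e_d .$$
The condition $\mu>0$ says exactly that $(k-1)/(d-1)>p^*$. If $k/d\to p>p^*$, then $e_d=O(1/d)$.

With limited data, suppose that with probability $1-\alpha$ the bound $\kappa$ is valid and $|\hat\beta-\beta|\le r$. Take $b=\hat\beta$, and abstain unless $\mu>0$ and $c_1(|\hat\beta|-r)>c_2(|\hat\beta|+r)$. Under (L) with linear $f$, Theorem 1 shows that this rule abstains or raises the mean outcome with probability at least $1-\alpha$, whatever the graph.

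## 5 Theoretical Results

Proofs are given in the Supplementary Material.

**Theorem 1.** *Assume (L) or (N), and $\mu>0$. Put $\sigma=|\beta|$ under (L), and $\sigma=(\mathbb E|\nabla f(X)|^2)^{1/2}$ under (N). The gain $G(\eta)$ of the Random-Target Shift satisfies*
$$\Big|\frac dk\,G'(0)-c_1\,\beta^\top b\Big|\le c_2\,\sigma\,|b| .$$
*In particular, if $b=\beta$ and either (L) holds or $f$ is linear, then*
$$G'(0)\ \ge\ \frac kd|\beta|^2\Big(\frac1{1-q+q\sqrt\kappa}-e_d\Big)\ \ge\ \frac kd|\beta|^2\Big(\frac12-e_d\Big).$$
*If (L) holds and $f$ is linear, then $G(\eta)=\eta G'(0)$ for every $\eta$.*

The predicted gain has slope $(k/d)|\beta|^2$, so for large $d$ downstream effects remove at most half of it. When both $f$ and the mechanisms are nonlinear and $\beta\ne0$, the theorem still gives $G'(0)>0$ for large $d$ if $k/d\to p$ with $p/(1-p)>\sqrt\kappa\,\sigma/|\beta|$.

In nonlinear systems, the range of steps covered by a positive derivative depends on the system. With more targets, we can treat steps of any size.

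**Theorem 2.** *Assume (L) or (N). Put each covariate in $S$ independently with probability $p>\kappa/(1+\kappa)$, and apply $(S,b_S)$ for a fixed $b\in\mathbb R^d$. With $\theta=\sqrt{\kappa(1-p)/p}<1$,*
$$\big(\mathbb E|\widetilde X-(X+b)|^2\big)^{1/2}\le\frac{\theta}{1-\theta}\,|b| .$$
*Hence $G$ differs from $\mathbb E[f(X+b)-f(X)]$ by at most $\mathrm{Lip}(f)\,\theta|b|/(1-\theta)$. If $f$ is linear and $b=\eta\beta$ with $\eta>0$, then $G\ge\eta|\beta|^2/(1+\theta)$.*

Under this design, subtracting a norm penalty from the population shift gain of Mueller et al. turns it into a lower bound on the true gain for every causal graph.

## 6 Limits of Observational Policies

In this section every SEM is linear Gaussian and has a linear outcome with $|\beta|=1$.

**Theorem 3.** *Fix $\kappa>1$, $0<p<p^*$ and $\epsilon>0$. For all large $d$ there are finitely many SEMs, indexed by $a=1,\dots,N$, that share one law of $(X,Y)$ and satisfy (L), and whose gains obey*
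$$\frac1N\sum_{a=1}^N|G_a(S,\Delta)|\le\epsilon|\Delta|\qquad\text{whenever }|S|\le pd .$$
*In each of these SEMs, some intervention with $|S|\le pd$ and $|\Delta|=1$ has gain at least $\sqrt p-\epsilon$.*

Any policy produces the same distribution of $(S,\Delta)$ in all $N$ models. Its gain is therefore at most $\epsilon\,\mathbb E|\Delta|$ in one of them. Covariate-fixing interventions are covered as well, since $do(X_S=z_S)$ has the same gain as the shift $z_S-\mathbb EX_S$.

**Theorem 4.** *Fix $\kappa>1$ and $p,\epsilon\in(0,1)$. For all large $d$ there is a Gaussian law of $(X,Y)$, with covariate condition number at most $\kappa$, that has the following property. Every intervention with $|S|\le pd$, $|\Delta|\le1$ and predicted gain $\beta^\top\Delta\ge\epsilon$ has gain at most $-1/\epsilon$ in some SEM with this law.*

Together, Theorems 1, 3 and 4 locate the threshold.

**Corollary 5.** *Let $\kappa>1$ and $0<p<1$. Then $\lim_d\mathsf V_d^{\rm det}(p,\kappa)=0$, and*
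$$\lim_{d\to\infty}\mathsf V_d(p,\kappa)=0\qquad\text{if }p<p^*,$$
$$\liminf_{d\to\infty}\mathsf V_d(p,\kappa)\ \ge\ \frac{\sqrt p}{p+(1-p)\sqrt\kappa}\ >\ \frac12\qquad\text{if }p>p^* .$$

The guaranteed gain thus jumps from zero to at least one half at $p^*$.

## 7 Discussion

In high-dimensional linear Gaussian systems, regression with random targets guarantees improvement above $p^*$. Below $p^*$, no use of the observational law can do so by a fixed margin, including a search over all compatible graphs. Randomization works because an unintended effect must travel along a path of untargeted covariates, and long paths of this kind are geometrically unlikely.

The negative results are worst-case statements. Their constructions use dense graphs and very large $d$, so they leave room for sparse interventions under structural assumptions such as that of Mueller et al. Theorem 1 controls the population mean and does not protect each individual. We have not settled the case $p=p^*$. We do not claim that $\kappa/(1+\kappa)$ is optimal in Theorem 2, or that the factor $\sigma/|\beta|$ is optimal when both $f$ and the mechanisms are nonlinear.

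---

# Supplementary Material

## S1 Proofs of the Guarantees

### Notation and Definitions

Number the covariates in a causal order. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The indicator of $S^c$ is $\chi$, which we also regard as a diagonal matrix.

Under (N), let $e^{-U_j}$ be the density of $X_{\le j}$, with $U_0=0$, and put $u_j=U_j-U_{j-1}$. Then $U=\sum_ju_j$, and $e^{-u_j}$ is the conditional density of $X_j$ given $X_{<j}$. Its distribution function is $F_j$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to $\exp(-U+m|x_{\le j}|^2/2)$ gives $\nabla^2U_j\succeq mI$. Differentiating under the integral gives
$$\nabla^2U_j=\mathbb E[\nabla^2_{\le j}U\mid X_{\le j}]-\operatorname{Cov}(\nabla_{\le j}U\mid X_{\le j})\preceq\kappa mI.$$
Thus $\nabla u_j$ is Lipschitz, and
$$m\le\partial_j^2u_j\le\kappa m,\qquad|\partial_i\partial_ju_j|\le\kappa m.\tag{1}$$

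Let $\hat X_j$ be the value that mechanism $j$ would produce from $\widetilde X_{<j}$, so that $\widetilde X_j=\hat X_j$ for $j\notin S$. Monotonicity in the noise means that
$$F_j(\hat X_j\mid\widetilde X_{<j})=F_j(X_j\mid X_{<j}).\tag{2}$$
The derivative of mechanism $j$ in $x_i$ is therefore $B_{ji}(x)=-\partial_iF_j/\partial_jF_j$ for $i<j$. Set $B_{ji}=0$ otherwise. Under (L), $B$ is the constant coefficient matrix. In both cases, $W=I-B$.

Under (L), let $\mathcal H$ be Euclidean $\mathbb R^d$. Under (N), let $\mathcal H$ consist of the fields $v$ for which each $v_j$ is a bounded continuous function of $x_{\le j}$, with a continuous derivative $\partial_jv_j$ of at most linear growth. Give it the inner-product norm
$$\|v\|_{\mathcal H}^2=\sum_j\mathbb E\big[v_j^2+(\partial_jv_j)^2/m\big].$$
Constant fields keep their Euclidean norm.

### Proof of Theorem 1

**Lemma 1.** *In a real inner product space, suppose $\|b-av\|\le c\|v\|$ with $a>c\ge0$. Then*
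$$\Big\|v-\frac{a\,b}{a^2-c^2}\Big\|\le\frac{c\|b\|}{a^2-c^2}.$$

*Proof.* The hypothesis reads $(a^2-c^2)\|v\|^2-2a\langle b,v\rangle+\|b\|^2\le0$. Complete the square. ∎

**Lemma 2.** *Under (N), for $i<j$ we have $|B_{ji}|\le\kappa$ and $\partial_jB_{ji}-B_{ji}\,\partial_ju_j=\partial_iu_j$.*

*Proof.* Fix $x_{<j}$ and write $\pi=e^{-u_j}$ and $g=\partial_iu_j$, as functions of $x_j$. Then $\int g\pi=0$, so
$$B_{ji}(t)\pi(t)=\int_{-\infty}^tg\pi=-\iint_{y\le t<y'}\big(g(y')-g(y)\big)\pi(y)\pi(y')\,dy\,dy'.$$
Differentiating the first equality gives the stated equation. By (1), increments of $g$ are at most $\kappa$ times those of $\partial_ju_j$ in absolute value. With $\partial_ju_j$ in place of $g$, the right side equals $-\pi(t)$. This gives the bound. ∎

**Lemma 3.** *Multiplication by $W$ maps $\mathcal H$ to itself and has norm at most $\sqrt\kappa$.*

*Proof.* Under (L), let $\Sigma=\operatorname{Cov}(X)$. The matrix $W\Sigma W^\top$ is diagonal, with entries $\operatorname{Var}\varepsilon_j\le\Sigma_{jj}$. Hence $\lambda_{\min}(\Sigma)WW^\top\preceq\lambda_{\max}(\Sigma)I$.

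Under (N), take $v\in\mathcal H$ and $w=Wv$. Lemma 2 shows that $w\in\mathcal H$ and that
$$\sum_j(w_j\partial_ju_j-\partial_jw_j)=\sum_j\Big(v_j\partial_ju_j-\partial_jv_j+\sum_{i<j}v_i\partial_iu_j\Big)=\sum_j(v_j\partial_jU-\partial_jv_j).$$
We compute the second moment of each side. All integrations by parts are justified by polynomial growth and Gaussian tails.

The $j$th term on the left has mean zero given $X_{<j}$, so these terms are orthogonal. Integrating by parts in $x_j$ shows that its second moment is $\mathbb E[w_j^2\partial_j^2u_j+(\partial_jw_j)^2]$.

In the same way, the $j$th term on the right has second moment $\mathbb E[v_j^2\partial_j^2U+(\partial_jv_j)^2]$. For $i<j$, the function $v_i$ does not depend on $x_j$. Integrating by parts in $x_j$ therefore shows that the product of terms $i$ and $j$ has mean $\mathbb E[v_iv_j\partial_i\partial_jU]$.

Using (1), we conclude that
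$$m\|w\|_{\mathcal H}^2\le\mathbb E[v^\top\nabla^2U\,v]+\sum_j\mathbb E(\partial_jv_j)^2\le\kappa m\|v\|^2_{\mathcal H}.\qquad∎$$

*Proof of Theorem 1.* For fixed $S$, differentiating the structural equations gives
$$\frac{d\widetilde X}{d\eta}=\big(I-\chi B(\widetilde X)\big)^{-1}b_S=\sum_{\ell<d}\big(\chi B(\widetilde X)\big)^\ell b_S,\tag{3}$$
which is bounded. The term of order $\ell$ is a sum over paths $i_0<\dots<i_\ell$. A path contributes when $i_0\in S$ and its other vertices lie outside $S$. This event has probability $(k/d)P_\ell$, where
$$P_\ell=\prod_{i=0}^{\ell-1}\frac{(d-k-i)_+}{d-1-i}.$$
By dominated convergence, $(d/k)G'(0)=\mathbb E[\nabla f^\top\bar v]$ with $\bar v=\sum_{\ell<d}P_\ell B^\ell b$.

The $i$th factor of $P_\ell$ is nonnegative and lies between $q-i/(d-1)$ and $q$. Hence
$$0\le q^\ell-P_\ell\le\binom\ell2\frac{q^{\ell-1}}{d-1}.$$
By Lemma 3, $B$ has norm at most $1+\sqrt\kappa$ on $\mathcal H$. Put $v=\sum_{\ell<d}q^\ell B^\ell b=(I-qB)^{-1}b$. Summing the last display against $(1+\sqrt\kappa)^\ell$ gives $\|\bar v-v\|_{\mathcal H}\le e_d|b|$.

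Next, $b-(1-q)v=qWv$. Lemma 1 applies with $a=1-q$ and $c=q\sqrt\kappa$, and we obtain $\|\bar v-c_1b\|_{\mathcal H}\le c_2|b|$. The functional $w\mapsto\mathbb E[\nabla f^\top w]$ has norm at most $\sigma$ on $\mathcal H$, and its value at $b$ is $\beta^\top b$. This proves the first claim.

The second claim follows from $\sigma=|\beta|$ and $1-q+q\sqrt\kappa<2$. The last follows from (3), since $B$ and $\nabla f$ are then constant. ∎

### Proof of Theorem 2

Let $Z=\widetilde X-X$ and $r_j=X_j+b_j-\hat X_j$. Both are bounded, by (3) and Lemma 2. The variable $r_j$ is independent of the event $j\in S$, and $Z-b=-\chi r$. Hence $\mathbb E|Z-b|^2=(1-p)\mathbb E|r|^2$. We claim that
$$p\,\mathbb E|r|^2\le\kappa\,\mathbb E|Z|^2.\tag{4}$$
Under (L), this follows from $WZ=r_S$ and Lemma 3.

Under (N), we use the one-dimensional contraction theorem (Caffarelli, 2000; see also Kolesnikov, 2010). It states that the increasing map between probability densities $e^{-u}$ and $e^{-\tilde u}$ is $\sqrt\kappa$-Lipschitz if $u''\le\kappa m$ and $\tilde u''\ge m$. By (1) and (2), $t_j=\partial\hat X_j/\partial X_j$ therefore lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

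Fix $S$. Taylor's theorem and integration by parts give
$$\mathbb E[U(\widetilde X)-U(X)]\le\mathbb E[\nabla U(X)^\top Z]+\frac{\kappa m}2\mathbb E|Z|^2=\sum_{j\notin S}\mathbb E(t_j-1)+\frac{\kappa m}2\mathbb E|Z|^2 .$$
Differentiating (2) in $X_j$ gives $u_j(X_{\le j})=u_j(\widetilde X_{<j},\hat X_j)-\log t_j$. Thus
$$U(\widetilde X)-U(X)=\sum_j\log t_j+\sum_{j\in S}\big[u_j(\widetilde X_{<j},\hat X_j+r_j)-u_j(\widetilde X_{<j},\hat X_j)\big].$$
By (1), the bracket is at least $r_j\,\partial_ju_j(\widetilde X_{<j},\hat X_j)+mr_j^2/2$. Given $X_{<j}$, the variable $\hat X_j$ has density $e^{-u_j(\widetilde X_{<j},\cdot)}$, and $r_j$ is a function of it with derivative $1/t_j-1$. So the linear term has mean $\mathbb E(1/t_j-1)$.

With $\psi(t)=t-1-\log t\ge0$, the two bounds combine to give
$$\sum_{j\in S}\mathbb E\Big[\frac m2r_j^2+\psi(1/t_j)\Big]\le\frac{\kappa m}2\mathbb E|Z|^2+\sum_{j\notin S}\mathbb E\psi(t_j).$$
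For $t\ge1$ we have $2(t-1)/(t+1)\le\log t\le(t-1/t)/2$. These inequalities imply $\psi(t)\le\max(1,t)\,\psi(1/t)$ for every $t>0$. Since $p\ge(1-p)\sqrt\kappa$, it follows that $(1-p)\psi(t_j)\le p\,\psi(1/t_j)$. The pair $(r_j,t_j)$ is independent of the event $j\in S$, so averaging over $S$ proves (4).

We now have $\|Z-b\|_{L^2}\le\theta\|Z\|_{L^2}$. Lemma 1 gives
$$\Big\|Z-\frac b{1-\theta^2}\Big\|_{L^2}\le\frac{\theta|b|}{1-\theta^2}.$$
The triangle inequality gives the first claim, and the Lipschitz property gives the second. Taking the inner product with $\beta$ gives the third. ∎

## S2 Proofs of the Lower Bounds

### Notation and Definitions

Vectors indexed by a finite set are now viewed as functions under the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Thus $\|\mathbf 1\|=1$. Matrix norms are unchanged. The notation $O(\delta)$ refers to this norm for vectors and to the operator norm for matrices.

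Given an order, a precision matrix factors uniquely as $\Theta=W^\top\Lambda W$, with $\Lambda$ diagonal and $W=W(\Theta)$ unit lower triangular. The SEM for $N(0,\Theta^{-1})$ in this order has $B=I-W$.

We take $\beta=\mathbf 1/\sqrt d$ and multiply shifts by $\sqrt d$, so that their Euclidean norm becomes $\|\Delta\|$. The gain is then
$$G=\langle\mathbf 1,x\rangle,\qquad\text{where}\quad\big(I+\chi(W-I)\big)x=\Delta.\tag{5}$$

It suffices to prove each theorem when $d$ is a large multiple of a fixed integer. For other $d$, use that result with a slightly larger $p$, and append a bounded number of independent standard normal covariates that have no effect on $Y$. Our precision matrices all have $1$ as an eigenvalue, so this preserves the condition number.

### Three Matrix Lemmas

The first lemma is standard (cf. Sun, 1991).

**Lemma 4.** *If $\Theta_0$ and $\Theta_1$ have spectra in $[1/c,c]$, then $\|W(\Theta_1)-W(\Theta_0)\|\le c^4\|\Theta_1-\Theta_0\|_F$.*

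*Proof.* Along the segment between them, the entries of $\Lambda$ are conditional precisions and lie in $[1/c,c]$. Hence $\|W^{\pm1}\|\le c$. Differentiating the factorization shows that $\Lambda\dot WW^{-1}$ is the strictly lower triangular part of $W^{-\top}\dot\Theta W^{-1}$. So $\|\dot W\|_F\le c^4\|\dot\Theta\|_F$. ∎

**Lemma 5.** *Let $\Theta=I+VMV^\top$ have spectrum in $[1/c,c]$, with $M$ symmetric. Split the rows of $V$ into consecutive blocks $V_\ell$, and put*
$$M_\ell=M\Big(I+\sum_{i\ge\ell}V_i^\top V_i\,M\Big)^{-1}.$$
*Let $\Gamma$ have blocks $V_\ell M_\ell V_i^\top$ for $i<\ell$, and zero blocks otherwise. Then*
$$\|W(\Theta)-I-\Gamma\|\le c^5\max_\ell\|V_\ell M_{\ell+1}V_\ell^\top\|_F.$$

*Proof.* Let $X\sim N(0,\Theta^{-1})$. Given the earlier blocks, $X_{\ge\ell}$ has precision $I+V_{\ge\ell}MV_{\ge\ell}^\top$ and mean
$$-(I+V_{\ge\ell}MV_{\ge\ell}^\top)^{-1}V_{\ge\ell}MV_{<\ell}^\top X_{<\ell}=-V_{\ge\ell}M_\ell V_{<\ell}^\top X_{<\ell}.$$
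Taking a Schur complement, block $\ell$ has conditional precision $D_\ell=I+V_\ell M_{\ell+1}V_\ell^\top$, whose spectrum lies in $[1/c,c]$. Thus $\Theta=(I+\Gamma)^\top\operatorname{diag}(D_\ell)(I+\Gamma)$. It follows that $\|I+\Gamma\|\le c$ and $W(\Theta)=\operatorname{diag}(W(D_\ell))(I+\Gamma)$. Apply Lemma 4 to $D_\ell$ and $I$. ∎

The next lemma builds a well-conditioned system that acts on constant vectors like a prescribed complex number $w$. For a matrix $T$, write $R_s=(sI+(1-s)T)^{-1}$.

**Lemma 6.** *Let $\mathcal U\subset\mathbb C$ be a simply connected domain containing $0$ and $z_0\neq0$, with $\rho_0\le|e^z|\le\rho_1$ on $\mathcal U$ and $\rho_0>0$. Put $w=e^{z_0}$. Let $\mathcal S\subset[0,1]$ satisfy $|s+(1-s)e^z|\ge c>0$ for all $s\in\mathcal S$ and $z\in\mathcal U$.*

*For each $\nu$ there is a real unit lower triangular $T$ of size $2\nu$, with singular values in $[\rho_0,\rho_1]$ and $\|R_s\|\le1/c$ for $s\in\mathcal S$. As $\nu\to\infty$, uniformly in $s\in\mathcal S$,*
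$$\|T^\top T\mathbf 1-|w|^2\mathbf 1\|\to0,\qquad\langle\mathbf 1,R_s\mathbf 1\rangle\to\operatorname{Re}\frac1{s+(1-s)w}.$$
*If $w$ is real, then also $\|R_s^\top\mathbf 1-(s+(1-s)w)^{-1}\mathbf 1\|\to0$.*

*Proof.* Take a Riemann map $\Phi$ from the unit disc onto $\mathcal U$ with $\Phi(0)=0$, and let $\xi=\Phi^{-1}(z_0)$. The function $\varphi(z)=\exp\Phi(\xi z)$ is analytic on $|z|<1/|\xi|$, with $\varphi(0)=1$ and $\varphi(1)=w$.

For $g$ bounded and analytic on that disc, let $\mathsf T(g)$ be the $\nu\times\nu$ lower triangular Toeplitz matrix of its Taylor coefficients. The map $\mathsf T$ is an algebra homomorphism, and $\|\mathsf T(g)\|\le\sup|g|$. The $i$th coefficient has modulus at most $|\xi|^i\sup|g|$. Hence both $\mathsf T(g)\mathbf 1-g(1)\mathbf 1$ and $\mathsf T(g)^*\mathbf 1-\overline{g(1)}\mathbf 1$ have norm $O(\nu^{-1/2}\sup|g|)$. Apply these facts to $\varphi$, $1/\varphi$ and $1/(s+(1-s)\varphi)$.

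Let $T$ be $\mathsf T(\varphi)$ with each entry replaced by its real $2\times2$ representation. Its diagonal blocks are identity matrices. The real vector $\mathbf 1$ corresponds to a constant complex vector, so the limits follow. ∎

### Hiding Many Orders in One Covariance

Index the covariates by $\Omega=[H]^N\times[n]$, with points $(\omega_1,\dots,\omega_N,r)$. Let $E_0$ be the mean, let $E_a$ be conditional expectation given $\omega_a$, and put $\Pi_a=E_a-E_0$. For an $H\times H$ matrix $K$, let $K^{[a]}x$ be $K$ applied to $E_ax$, viewed as a function of $\omega_a$. Given a symmetric $K$ and a scalar $\lambda$, define
$$\Theta=I+\lambda E_0+\sum_a\Pi_aK^{[a]}\Pi_a.\tag{6}$$
The projections $E_0,\Pi_1,\dots,\Pi_N$ are mutually orthogonal. The spectrum of $\Theta$ therefore lies in the convex hull of $1$, $1+\lambda$ and the spectrum of $I+K$.

Fix $a$. Its *layers* are the $H$ level sets of $\omega_a$. Its *cells* are the $L=Hn$ level sets of $(\omega_a,r)$. *Order $a$* lists the cells lexicographically, with any order inside a cell.

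Write $\sum_{b\ne a}\Pi_bK^{[b]}\Pi_b=VMV^\top$, where $V^\top V=I$ and the columns of $V$ span $\mathcal V=\bigoplus_{b\ne a}\operatorname{range}\Pi_b$. The matrix $M$ is a direct sum of compressions of $K$ and has size at most $NH$. Functions in $\mathcal V$ are centered and do not depend on $(\omega_a,r)$. So the rows of $V$ in cell $\ell$ satisfy
$$V_\ell^\top V_\ell=I/L,\qquad V_\ell^\top\mathbf 1=0.\tag{7}$$
Put $\Theta_a=I+K^{[a]}+VMV^\top$ and $K_\lambda=(K-\lambda I)^{[a]}$. Then $\Theta_a-\Theta=E_0K_\lambda+\Pi_aK_\lambda E_0$, and so
$$\|\Theta-\Theta_a\|_F\le2\|(K-\lambda I)\mathbf 1\|.\tag{8}$$

Now fix $\delta>0$ and an intervention $(S,\Delta)$ with $\|\Delta\|\le1$. Let $\chi_a=\Pi_a\chi$, and let $\chi_{ab}$ be the Efron–Stein component of $\chi$ on the pair $(\omega_a,\omega_b)$. Call $a$ *good* if
$$\|\Pi_a\Delta\|^2+\|\chi_a\|^2+\sum_{b\ne a}\|\chi_{ab}\|^2\le\delta^2/H .$$
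By orthogonality, the left sides sum over $a$ to at most $3$. So all but at most $3H/\delta^2$ indices are good. Each layer has measure $1/H$. Hence, for good $a$ and every layer $i$,
$$|\Pi_a\Delta(i)|\le\delta,\qquad|\chi_a(i)|\le\delta,\qquad\Big\|\sum_{b\ne a}\chi_{ab}(i,\cdot)\Big\|\le\delta.\tag{9}$$

### Proof of Theorem 3

Constants $C$ and implied constants depend only on $\kappa$ and $p$. We choose a small $\delta$, then $H$, then $N$, and finally take $n$ large.

**Step 1: a system whose responses cancel.** Let $s_0=p/(1-p)$. The assumption $p<p^*$ says that $s_0<\sqrt\kappa$, so we can choose $\rho$ with $\max(1,s_0)<\rho<\sqrt\kappa$. Consider the set
$$[0,\log\rho]\ \cup\ \big(\log\rho+\mathrm i[-\pi,\pi]\big).$$
Its exponential is the segment $[1,\rho]$ together with the circle of radius $\rho$, and so it avoids $[-s_0,0]$. Let $\mathcal U$ be a union of two thin open rectangles around the two pieces. Lemma 6 then applies with $\mathcal S=[0,p]$, with $\rho_1/\rho_0\le\sqrt\kappa$, and with one constant $c$ for every $w$ on that circle.

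Take $w_j=\rho e^{2\pi\mathrm ij/J}$ for $j=1,\dots,J$. Expanding in powers of $1/w_j$ gives, for $s\le p$,
$$\Big|\frac1J\sum_j\frac1{s+(1-s)w_j}\Big|\le C(s_0/\rho)^{J-1}.$$
Let $T_0$ be the direct sum of the $J$ matrices given by Lemma 6, with $J$ and then $\nu$ large. For all $s\in[0,p]$ it satisfies
$$\|T_0^\top T_0\mathbf 1-\rho^2\mathbf 1\|\le\delta,\qquad\|R_s\|\le C,\qquad|\langle\mathbf 1,R_s\mathbf 1\rangle|\le\delta.\tag{10}$$

Let $T$ be the direct sum of $h=\lceil1/\delta\rceil$ copies of $T_0$. It also satisfies (10). Let $H$ be its size. The layers belonging to one copy form an *epoch*. Define $\Theta$ by (6), with $K=T^\top T-I$ and $\lambda=\rho^2-1$. Its spectrum lies in $[\rho_0^2,\rho_1^2]$, so its condition number is at most $\kappa$. Model $a$ is the SEM for $\Theta$ in order $a$, with factor $W_a$.

**Step 2: the form of $W_a$.** The matrix $\hat T=I+(T-I)^{[a]}$ is unit lower triangular in order $a$. By (7), $\hat T^\top V=V$, and therefore $\Theta_a=\hat T^\top(I+VMV^\top)\hat T$. Lemma 4, (8) and (10) give
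$$W_a=W(I+VMV^\top)\,\hat T+O(\delta).$$

Apply Lemma 5 with the cells as blocks, and call the resulting matrix $\Gamma_0$. By (7), $M_\ell=M(I+g_\ell M)^{-1}$, where $g_\ell=1-(\ell-1)/L$. As a function of $g_\ell\in[0,1]$, this matrix is bounded by $C$ and is $C$-Lipschitz. The error in Lemma 5 is at most $C\sqrt{NH}/L$, which is below $\delta$ for large $n$. Also $\Gamma_0\hat T=\Gamma_0$, by (7).

Form $\Gamma$ from $\Gamma_0$ in two steps. First delete the blocks joining two cells of the same epoch. Then, for $\ell$ in epoch $t$, replace $g_\ell$ by $1-(t-1)/h$. Each step changes the operator by at most $C/h$, because $\|V_\ell\|\|V_i\|=1/L$. Hence
$$W_a=\hat T+\Gamma+O(\delta).\tag{11}$$
The matrix $\Gamma$ is strictly block lower triangular over epochs, with blocks of norm at most $C/h$. For any $x$, the function $\Gamma x$ agrees on epoch $t$ with some $y_t\in\mathcal V$, and
$$\frac1h\sum_t\|y_t\|^2=\|\Gamma x\|^2\le C\|x\|^2.\tag{12}$$

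**Step 3: bounding the response.** Fix $S$ of density $s\le p$ and $\Delta$ with $\|\Delta\|=1$. Let $x$ solve (5) in model $a$.

For every $a$, the matrix in (5) has norm at most $C$ and is block lower triangular over the $H$ layers. By (11), its diagonal blocks are $I+O(\delta)$. A finite Neumann series gives $|G_a|\le C^H$, a bound independent of $N$ and $n$.

Now let $a$ be good, and put $A=I+\chi(\hat T-I)$. For every $z$,
$$E_aAz=\big(sI+(1-s)T\big)E_az+\chi_a(T-I)E_az.\tag{13}$$
For small $\delta$, (9) and (10) give $\|E_az\|\le C\|Az\|$. Since $z=Az-\chi(T-I)E_az$, we get $\|A^{-1}\|\le C$.

The matrix $A$ is block diagonal over epochs. So $A^{-1}\chi\Gamma$ is strictly block lower triangular, with blocks of norm at most $C/h$. The matrix of block norms of $(I+A^{-1}\chi\Gamma)^{-1}$ then has row and column sums at most $(1+C/h)^h\le e^C$. Thus $\|(A+\chi\Gamma)^{-1}\|\le C$. For small $\delta$, (11) now yields
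$$\|x\|\le C,\qquad Ax=\Delta-\chi\Gamma x+O(\delta).\tag{14}$$

**Step 4: the gain in a good model.** Let $\zeta=R_s^\top\mathbf 1$, viewed as a function of $\omega_a$. By (10), on each epoch its mean is at most $\delta$ in absolute value and its root mean square is at most $C$. Pairing (14) with $\zeta$ and using (13) gives
$$G_a=\langle\mathbf 1,x\rangle=\langle\zeta,\Delta\rangle-\langle\zeta,\chi\Gamma x\rangle+O(\delta).$$
The first term is $\langle\zeta,\mathbf 1\rangle\langle\mathbf 1,\Delta\rangle+\langle\zeta,\Pi_a\Delta\rangle=O(\delta)$.

For the second term, let layer $i$ lie in epoch $t$. The function $y_t$ is a sum of centered functions of single coordinates $\omega_b$ with $b\neq a$. Hence
$$E_a(\chi\Gamma x)(i)=\langle\chi,y_t\rangle+\Big\langle\sum_{b\ne a}\chi_{ab}(i,\cdot),\,y_t\Big\rangle .$$
The first summand is constant over the epoch and is at most $\|y_t\|$ in absolute value. The second is at most $\delta\|y_t\|$ in absolute value, by (9). Using (12) and (14),
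$$|\langle\zeta,\chi\Gamma x\rangle|\le\frac{C\delta}h\sum_t\|y_t\|\le C\delta .$$
So $|G_a|\le C\delta$ for every good $a$.

**Step 5: averaging.** Uniformly in $(S,\Delta)$,
$$\frac1N\sum_a|G_a|\le C\delta+\frac{3H\,C^H}{\delta^2N}.$$
This is at most $\epsilon$ if $\delta$ is small and $N$ is then large.

Finally, in model $a$, target the last $\lfloor pd\rfloor$ covariates in order $a$ and shift them equally, with $\|\Delta\|=1$. No other covariate changes, so the gain is $\sqrt{\lfloor pd\rfloor/d}$. ∎

### Proof of Theorem 4

Here the order may depend on $S$. We select a subsystem in which just under half of the covariates are targets, and in which the response is reversed and amplified.

**Step 1: the law.** Choose a rational $\gamma$ with $0<\gamma\le\frac12\min(\epsilon^2,1-p)$. Then choose a rational $s\in(0,1/2)$ so close to $1/2$ that
$$\frac{s\gamma\epsilon}{1-2s}\ge2+\frac1\epsilon.\tag{15}$$
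Constants now depend only on $\gamma$ and $s$. For small $\delta$, apply Lemma 6 with $\mathcal U=\{|\operatorname{Re}z|<\delta\}$, $z_0=\mathrm i\pi$ and $\mathcal S=\{s\}$. We obtain a matrix $T$, of some size $H$, with
$$T^\top T=I+O(\delta),\qquad\|R_s\|\le C,\qquad R_s^\top\mathbf 1=-\frac{\mathbf 1}{1-2s}+O(\delta).\tag{16}$$
Define $\Theta$ by (6), with $K=(T^\top T-I)/\gamma$, $\lambda=0$ and $N>3H/\delta^2$. Then $\Theta=I+O(\delta)$, so its condition number is at most $\kappa$ for small $\delta$. Take $n$ large, with $\gamma n$ and $s\gamma n$ integers.

**Step 2: the order.** Suppose $|S|\le pd$, $\|\Delta\|\le1$ and $\langle\mathbf 1,\Delta\rangle\ge\epsilon$. By Cauchy–Schwarz, $S$ has density at least $\epsilon^2$. Pick a good $a$. By (9), if $\delta\le\gamma$ then both $S$ and $S^c$ have density at least $\gamma$ in each layer. Also, $\Delta$ has mean at least $\epsilon-\delta>0$ on each layer.

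From each layer, select the $s\gamma d/H$ members of $S$ with the largest values of $\Delta$, together with any $(1-s)\gamma d/H$ members of $S^c$. Call the union $Q$. In each layer, the mean of $\Delta$ over the selected targets is at least its mean over all targets, which is at least $\epsilon-\delta$. Hence
$$\langle\mathbf 1_Q,\Delta\rangle\ge s\gamma(\epsilon-\delta).\tag{17}$$
Place $S^c\setminus Q$ first, then $S\setminus Q$, and then $Q$ in order $a$. Let $W$ be the resulting factor. The solution of (5) satisfies $x=\Delta$ outside $Q$. Block multiplication in $\Theta=W^\top\Lambda W$ gives
$$W_{QQ}=W(\Theta_{QQ}),\qquad W_{QQ^c}=W_{QQ}\,\Theta_{QQ}^{-1}\,\Theta_{QQ^c}=O(\delta).\tag{18}$$

**Step 3: the factor on $Q$.** Let $\bar E$ denote averaging within the layers of $Q$, which have equal size. Put $\hat T=I+(T-I)\bar E$, acting on functions on $Q$. Since $Q$ contains a fraction $\gamma$ of each layer, $(K^{[a]})_{QQ}=\gamma K\bar E=\hat T^\top\hat T-I$. By (8), $\Theta_{QQ}$ is within $O(\delta)$ in Frobenius norm of
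$$\hat T^\top(I+\tilde VM\tilde V^\top)\hat T,\qquad\text{where}\quad\tilde V=V_Q+(T^{-\top}-I)\bar EV_Q .$$
Here $V_Q$ consists of the rows of $V$ indexed by $Q$, and $\|M\|=O(\delta)$.

Use the intersections of $Q$ with the cells as blocks. By (7), each block of $V_Q$ has squared norm at most $1/L$. On each layer, $\bar EV_Q$ has rank at most one and squared norm at most $1/H$. So the second summand of $\tilde V$ has Frobenius norm at most $C$. Its rows are equal within each layer, and a cell holds at most a fraction $1/(\gamma n)$ of them. Therefore
$$\sum_\ell\|\tilde V_\ell\|^2\le C,\qquad\max_\ell\|\tilde V_\ell\|^2\le C/n .$$
For small $\delta$, the matrices in Lemma 5 thus satisfy $\|M_\ell\|\le C\delta$ and $\|\Gamma\|\le C\delta\sum_\ell\|\tilde V_\ell\|^2\le C\delta$. The error term in that lemma is at most $C\sqrt{NH}/n$, uniformly in $(S,\Delta)$. With Lemma 4, we obtain $W_{QQ}=\hat T+O(\delta)$ for large $n$.

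**Step 4: the gain.** Each layer of $Q$ has exactly a fraction $s$ of targets. So $A=I+\chi(\hat T-I)$ satisfies $\bar EA=(sI+(1-s)T)\bar E$ on $Q$. As in Step 3 of the previous proof, this gives $\|A^{-1}\|\le C$. By (5) and (18), it follows that $\|x_Q\|\le C$ and
$$\big(sI+(1-s)T\big)\bar Ex_Q=\bar E\Delta_Q+O(\delta).$$
Pair this with $R_s^\top\mathbf 1$. Using (16), (17) and then (15),
$$G=\langle\mathbf 1_{Q^c},\Delta\rangle-\frac{\langle\mathbf 1_Q,\Delta\rangle}{1-2s}+O(\delta)\le1-\frac{s\gamma\epsilon}{1-2s}+O(\delta)\le-\frac1\epsilon$$
for small $\delta$. ∎

### Proof of Corollary 5

For $p>p^*$, apply Theorem 1 with $k=\lfloor pd\rfloor$, $b=\beta$ and $\eta=\sqrt{d/k}$. Then $\mathbb E|\Delta|^2=1$, and the lower bound on the gain converges to $\sqrt p/(p+(1-p)\sqrt\kappa)$. The denominator is less than $2p$, so this limit exceeds $1/2$.

For $p<p^*$, average the inequality of Theorem 3 over the distribution of $(S,\Delta)$, which is the same in all $N$ models. Every admissible policy has gain at most $\epsilon$ in one of them.

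For deterministic global policies, use the law of Theorem 4. If $\beta^\top\Delta\ge\epsilon$, some order gives a negative gain. Otherwise, an order that places $S$ last gives gain $\beta^\top\Delta<\epsilon$. Since $\epsilon$ is arbitrary, the claims follow. ∎
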